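# The Bit Complexity of Heterogeneous Distributed Quadratic Optimization without Local Convexity

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to logarithmic factors, how many bits $M$ heterogeneous workers must send to minimize the average of their quadratic losses on $\mathbb R^d$ to high accuracy. The average is $\lambda$-strongly convex, and the local losses need not be convex. If the local gradients have Lipschitz constants $L_1\ge\dots\ge L_M$, the answer is
$$
d\sum_{m=2}^M\min\Big\{d,\ 1+\Big(\frac{\sqrt m\,L_m}{M\lambda}\Big)^{1/2}\Big\}.
$$
For convex–concave saddle-point problems, the exponent $1/2$ becomes $1$. The formulas hold in every dimension and for every number of workers. The lower bound allows arbitrary messages, adaptive selection of workers and free broadcast. It shows that $\Omega(Md^2)$ bits, the cost of collecting every local Hessian, can be necessary at polynomial condition number and accuracy. The matching algorithm samples workers with fixed probabilities. In high dimension its cost depends on the $2/5$-power mean of the Lipschitz constants, which can be far smaller than their average.

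## 1 Introduction

Consider the problem
$$
\min_{x\in\mathbb R^d}F(x):=\frac1M\sum_{m=1}^MF_m(x),\tag{1}
$$
where only worker $m$ knows $F_m$. When the data differ across workers, so do the Lipschitz constants $L_m$ of the local gradients. Ramazanli et al. (2020) exploit this in a model where broadcasts from the server are cheap and messages from workers are expensive. Their method, ASD-SVRG, polls every worker for a scalar weight and then requests vectors from a few. Its rate depends on the average of the $L_m$ instead of their maximum.

This raises two questions. What is the least communication possible for a given list $L_1,\dots,L_M$? And how much can be saved by inspecting the data before deciding who speaks? Oracle lower bounds answer neither question, because they do not cover polls, compressed vectors or sketches of Hessians.

We answer both questions for quadratic losses whose average is strongly convex, with no convexity assumed of the individual losses. Such sums arise in eigenvector computation (Garber et al., 2016) and as Newton systems for sums of nonconvex functions. We also treat saddle-point problems, where our hard instances have convex–concave local losses.

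**Contributions.**

- First, we prove a lower bound for all randomized protocols, all dimensions and all lists of Lipschitz constants. It grows with the condition number until it reaches $\Omega(Md^2)$. In contrast, least squares, whose local losses are convex, needs only $\widetilde O(Md+d^2)$ bits (Ghadiri et al., 2024). Dropping local convexity can therefore cost a factor $\min\{M,d\}$, up to logarithms.
- Second, we give a variance-reduced method that attains this bound. It uses momentum of fractional order, which lets workers with very different participation rates share one loop. The rates are fixed in advance, so adaptive selection saves at most logarithmic factors in the worst case over this class.
- Third, we prove a lemma that transfers lower bounds from two parties to many. A vector can be split into $s$ additive shares, each about $\sqrt s$ times smaller than the vector, so that $B$ bits of discussion reveal only $O(B/s)$ bits about it beyond a small fixed leak.

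## 2 Related Work

**Single-machine Setting:** SVRG is due to Johnson and Zhang (2013), and its importance-sampling version to Xiao and Zhang (2014). For convex components, the optimal oracle cost depends on $\sum_m\sqrt{L_m}$ (Jin et al., 2022; Wang and Zhang, 2022). For nonconvex components with a common constant $L=\kappa\lambda$, the known rate is $\widetilde O(M+M^{3/4}\sqrt\kappa)$ gradients (Allen-Zhu, 2018). For monotone operators it is $\widetilde O(M+\sqrt M\kappa)$ (Palaniappan and Bach, 2016). Han et al. (2021) prove oracle lower bounds for finite sums. Braverman et al. (2020) and Dereziński et al. (2026) prove matrix–vector lower bounds for linear systems.

**Distributed Learning:** Chen et al. (2018) and Ramazanli et al. (2020) select workers by how much their gradients have changed. Arjevani and Shamir (2015) and He et al. (2023) give lower bounds that grow with the condition number, for restricted classes of algorithms.

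**Communication Efficiency:** Tsitsiklis and Luo (1987) began the study of bit complexity in convex optimization. Alistarh and Korhonen (2020) proved a bound of order $Md$ times a logarithm, and left the dependence on the condition number open. Vempala et al. (2020) proved $\Omega(d^2)$ for solving integer linear systems exactly.

The closest result is the $\Omega(Md^2)$ bound of Li et al. (2023) for regression with an additively shared matrix. Their error is relative, which forces an exact solution of a consistent system, and their bound does not track the condition number. We allow inverse-polynomial additive error and free broadcast, and we obtain the dependence on every $L_m$.

## 3 Preliminaries

**Notations:** We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $\|X\|_p=(\mathbb E\|X\|^p)^{1/p}$. The matrix of all $j\times j$ minors of $U$ is $\wedge^jU$. It satisfies $\wedge^j(UV)=(\wedge^jU)(\wedge^jV)$. Logarithms are natural, and $c,C,C_1,\dots$ are positive absolute constants. A tilde hides powers of $\log(MdL_1/(\lambda\epsilon))$.

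**Problem Setup:** Fix $M\ge2$ and $L_1\ge\dots\ge L_M\ge0$ with average $\bar L\ge2\lambda>0$. Worker $m$ holds a real matrix $A_m$ and a vector $b_m$, where
$$
\|A_m\|\le L_m,\qquad \|b_m\|\le\lambda,\qquad \frac1M\sum_m x^\top A_mx\ge\lambda\|x\|^2\quad\text{for all }x.
$$
Let $x^*$ solve $\sum_m(A_mx-b_m)=0$, so that $\|x^*\|\le1$. A parameter $r$ distinguishes two classes.

- For $r=2$, the $A_m$ are symmetric. This is (1) with $F_m(x)=\frac12x^\top A_mx-b_m^\top x$.
- For $r=1$, the $A_m$ are arbitrary. This includes quadratic saddle-point problems.

In a *protocol*, everyone sees a public random string and all bits sent so far. These determine who speaks next and, at the end, the output $\hat x$. Each bit may be any measurable function of this information and the speaker's input. Thus the server's broadcasts are free, and each bit from a worker is charged once.

Let $\mathsf C$ be the least worst-case number of bits of a protocol that achieves $\mathbb E\|\hat x-x^*\|^2\le\epsilon^2$ on every instance. Throughout, $0<\epsilon\le(Md)^{-8}$. We use the normalization
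$$
H_m=\frac{A_m}{M\lambda},\qquad H=\sum_mH_m,\qquad b=\frac1{M\lambda}\sum_mb_m,\qquad a_m=\frac{L_m}{M\lambda}.
$$
Then $Hx^*=b$, $\|H_m\|\le a_m$ and $x^\top Hx\ge\|x\|^2$. Finally, define
$$
k_m=\min\{d,\ 1+(\sqrt m\,a_m)^{1/r}\},\qquad \Psi=\sum_{m=2}^Mk_m.\tag{2}
$$

**Motivation:** Oracle lower bounds such as those of Han et al. (2021) divide a chain of coordinates among the components. The algorithm loses time searching for the component that holds the next link. A single poll of the kind used by ASD-SVRG finds that component. A lower bound in our model needs an instance where useful information is spread thinly over many workers, and it must exclude shortcuts that use no gradients at all.

## 4 Theoretical Results

We begin with two lemmas, then derive the lower bound, and then give the algorithm that attains it. Complete proofs are in the appendices.

The first lemma says that the minors of a random unitary matrix keep an exponentially small mean, even after conditioning on an event of probability $e^{-cn^2}$. Bounding conditional means by high moments is a familiar technique in communication complexity (Klartag and Regev, 2011). The exponent $n^2$ comes from antisymmetry, through the argument that bounds occupation numbers of fermions (Yang, 1962).

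**Lemma 1.** *Let $U$ be a Haar-distributed $n\times n$ unitary matrix, let $1\le j\le n/1100$, and put $p=2j/(2j-1)$. For every bounded measurable $f$,*
$$
\big\|\mathbb E[f(U)\wedge^jU]\big\|_F\le e^{-2j}\|f(U)\|_p .
$$

The second lemma spreads a secret over a team. To *share* a vector $u$ among $s$ workers at noise level $\sigma$, draw independent standard Gaussian vectors $\Gamma_1,\dots,\Gamma_s$ with average $\bar\Gamma$, and give worker $i$
$$
Y_i=u/s+\sigma(\Gamma_i-\bar\Gamma).
$$
The shares add up to $u$ exactly.

**Lemma 2.** *Share $u$ and $v$ independently among two disjoint teams of $s\ge3$ workers. Let $P_{u,v}$ be the law of the transcript of a deterministic protocol with at most $B$ bits. There is a distribution $Q$, not depending on $u,v$, such that*
$$
\sum_\pi P_{u,v}(\pi)^{3/2}Q(\pi)^{-1/2}\le\exp\Big(\frac{3B}{2s}+\frac{3(\|u\|^2+\|v\|^2)}{4s\sigma^2}\Big).
$$

The second term in the exponent is what would leak if the noises were independent. The first says that exploiting their cancellation costs about $s$ bits for each bit learned.

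### 4.1 Communication Lower Bound

Let $U,V$ be independent Haar unitary matrices of order $n\ge2200$, and put
$$
j=\lfloor n/1100\rfloor,\qquad W=U^*V,\qquad \psi=\operatorname{tr}\wedge^jW,\qquad \sigma^2=\frac n{sj^2}.
$$
Up to sign, $\psi$ is a coefficient of the characteristic polynomial of $W$. Regard $U$ and $V$ as vectors in $\mathbb R^{2n^2}$ and share them among two teams of size $s$, where $s=1$ or $s\ge3$.

**Lemma 3.** *If a randomized protocol on these shares sends at most $sj^2$ bits and outputs $\omega\in[-1,1]$, then $|\mathbb E[\omega\bar\psi]|\le e^{-j}$.*

**Theorem 1.** *For $r\in\{1,2\}$ we have $\mathsf C\ge Md/2$. If $d\ge C\log M$, then for every $m\in\{2,\dots,M\}$,*
$$
\mathsf C\ge\frac{c\,m\,d\,k_m}{\log d}.
$$
*If also $\sqrt m\,a_m\ge Cd^r$, then $\mathsf C\ge c\,md^2$. For $r=1$, these bounds hold even when every local loss is convex–concave.*

*Proof Sketch:* The first $m$ workers share $U$ and $V$. Their local matrices add up to a linear system of condition number $O(n^r)$. One coordinate of its solution has correlation $\Omega(1/n)$ with $\psi$, so Lemma 3 shows that solving it costs $\Omega(mn^2)$ bits. A solver for better-conditioned systems can be turned into a solver for this one by proximal point iterations, so it cannot be too cheap either. ∎

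### 4.2 Main Algorithm

Worker 1 runs the computation, which is why $L_1$ does not appear in (2). Call a worker $m\ge2$ *heavy* if $k_m=d$, and *light* otherwise. Heavy workers send their matrices to worker 1, and all workers send $b_m$. After rounding these data we may assume that
$$
x^\top Hx\ge\tfrac12\|x\|^2,\qquad \|H\|\le a:=1+\sum_ma_m,\tag{3}
$$
and that worker 1 knows $b$ and $H_0:=H_1+\sum_{m\text{ heavy}}H_m$.

A *query* to a light worker $m$ at a point $x$ returns an unbiased estimate of $H_mx$ with error at most $\Delta=10^{-3}M^{-1/2}$. To implement it, worker 1 sends an unbiased random rounding of $x$ to the grid of mesh $\Delta/(2a\sqrt d)$. Worker $m$ multiplies by $H_m$, rounds in the same way, and replies.

Choose $C_2$ and then $C_3$ sufficiently large, and set
$$
\begin{gathered}
\delta=\frac1{4+\log d},\quad \alpha=r-\delta,\quad \Lambda=\frac{C_2\log M}{\delta^2},\quad T=\Big\lceil C_3\Big(\Lambda dM+\frac{a^2}\delta\Big)\Big\rceil,\\
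N=\lceil3T\log T\rceil,\quad \rho=1-\frac1T,\quad \eta=\frac{1000}{T^\alpha},\quad \beta_m=\frac{\Lambda k_m}T,\quad p_m=36\beta_m .
\end{gathered}
$$
Define weights $w_t$ by $(1-z)^{-\alpha}=\sum_tw_tz^t$.

> **Algorithm 1. FM-VR: Fractional Momentum with Variance Reduction**
>
> **Input:** a unit vector $v$. All memory vectors $e_m,e_m'$ start at zero.
>
> For $t=0,\dots,N-1$:
>
> 1. Set $x_t=\eta\sum_{i<t}w_{t-1-i}\,y_i$.
> 2. For each light worker $m$, independently:
>    - Set $h_{m,t}=2e_m-e_m'$.
>    - With probability $p_m$, query $m$ at $x_t$, receive $\tilde g$, and set $g_{m,t}=h_{m,t}+(\tilde g-h_{m,t})/p_m$. Otherwise set $g_{m,t}=h_{m,t}$.
>    - Update $(e_m,e_m')\leftarrow(1-\beta_m)(e_m,e_m')+\beta_m(g_{m,t},e_m)$.
> 3. Set $y_t=v-H_0x_t-\sum_{m\text{ light}}g_{m,t}$.
>
> **Output:** $\bar x=(1-\rho^2)\sum_{t<N}\rho^{2t}x_t$.

The sampling coins are public, so a step without queries costs nothing. The control variate combines the memory of DIANA (Mishchenko et al., 2019) with classical double exponential smoothing. Order $\alpha=2$ would give undamped momentum. Lowering the order slightly damps oscillations on every time scale at once, an idea from feedback design (Bode, 1945).

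**Lemma 4.** *Assume (3). With probability at least $3/4$, Algorithm 1 returns $\bar x$ with $\|v-H\bar x\|\le1/4$, makes $O(\Lambda\Psi\log T)$ queries, and keeps all iterates of norm at most $T^{C}$.*

**Theorem 2.** *For $r\in\{1,2\}$ and all $M,d,L_1,\dots,L_M,\lambda,\epsilon$ as in Section 3,*
$$
\frac{c\,d\,\Psi}{\log M\,\log(2d)}\ \le\ \mathsf C\ \le\ \widetilde O(d\,\Psi).
$$
*The upper bound needs only point-to-point messages.*

*Proof Sketch:* The iteration is a linear filter driven by sampling noise. A fraction of order $\delta^{-2}a_m^2(\Lambda k_m)^{-2\alpha}$ of the noise power returns through worker $m$. The choice (2) makes these fractions sum to less than one, which gives Lemma 4. Repeating the algorithm on the residual gives the upper bound. Summing Theorem 1 over $m$ gives the lower bound. ∎

**Corollary 1.** *(a) If every $L_m$ equals $\kappa\lambda$, then*
$$
\mathsf C=\begin{cases}\widetilde\Theta\big(d\min\{Md,\ M+M^{3/4}\sqrt\kappa\}\big),&r=2,\\[2pt] \widetilde\Theta\big(d\min\{Md,\ M+\sqrt M\,\kappa\}\big),&r=1.\end{cases}
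$$
*If moreover $d\ge C\log M$ and $\kappa\ge C\sqrt M\,d^r$, then $\mathsf C=\Omega(Md^2)$.*

*(b) Suppose no worker is heavy, and let $\bar L_q=(\frac1M\sum_{m\ge2}L_m^q)^{1/q}$. Then*
$$
\mathsf C=\begin{cases}\widetilde\Theta\big(d\,(M+M^{3/4}\sqrt{\bar L_{2/5}/\lambda}\,)\big),&r=2,\\[2pt] \widetilde\Theta\big(d\,(M+\sqrt M\,\bar L_{2/3}/\lambda)\big),&r=1.\end{cases}
$$

For example, if $L_m=Lm^{-5/2}$, the average constant is at least $L/M$, while $\bar L_{2/5}\le L((\log M)/M)^{5/2}$.

## 5 Conclusion

We have characterized the communication cost of heterogeneous quadratic minimization and saddle-point problems, up to logarithms, when only the average is assumed strongly convex or strongly monotone. It is optimal to hear about $k_m$ vectors from the worker with the $m$-th largest Lipschitz constant. No polling, compression or second-order scheme improves the worst-case total by more than logarithmic factors.

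The lower bounds apply to every larger class, including general smooth losses. The matching upper bound is proved only for quadratics. Extending it to general smooth losses, and removing the logarithms, remain open.

## A Proof of Lemma 1

Fix a matrix $B$ indexed by pairs of $j$-subsets, with $\|B\|_F=1$. Let $q(X)=\sum_{I,J}B_{I,J}\det X_{I,J}$. By duality and Hölder's inequality, it suffices to prove $\|q(U)\|_{2j}\le e^{-2j}$. Below, $G$ has independent standard complex Gaussian entries, and tensors carry the Euclidean norm.

*One contraction.* Let $\theta[i_1,\dots,i_\ell;t_1,\dots,t_\ell]$ be a nonzero tensor that is antisymmetric in the $i$ indices. For a matrix $X$, define
$$
\iota_X\theta=\sum_{i,t}X_{it}\,\theta[i,\cdot\,;t,\cdot\,].
$$
This is again antisymmetric in its $i$ indices.

If $\omega$ is an antisymmetric tensor of order $\ell$, then $\|\omega[1,\cdot]\|^2\le\|\omega\|^2/\ell$. Indeed, the index $1$ occurs at most once in a nonzero entry, and its $\ell$ possible positions carry equal mass. After a unitary change of basis, contraction with any vector $g$ therefore has norm at most $\|g\|\|\omega\|/\sqrt\ell$. Apply this to each column of $X$ and use Cauchy–Schwarz:
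$$
\|\iota_X\theta\|\le\ell^{-1/2}\sum_t\|X_{\cdot t}\|\,\|\theta[\cdot\,;t,\cdot\,]\|\le\ell^{-1/2}\|X\|_F\|\theta\|.
$$

Also $\mathbb E\|\iota_G\theta\|^2=\|\theta\|^2$. Hence $\|\iota_G\theta\|^2/\|\theta\|^2$ has the law of $\sum_i\mu_iE_i$, where the $E_i$ are independent standard exponentials, $\sum_i\mu_i=1$ and $0\le\mu_i\le1/\ell$. Its moment generating function is $\exp(\sum_{k\ge1}\frac{z^k}k\sum_i\mu_i^k)$, which is dominated coefficientwise by $(1-z/\ell)^{-\ell}$. Thus
$$
\mathbb E\|\iota_G\theta\|^{2j}\le(1+j/\ell)^j\,\|\theta\|^{2j}.\tag{4}
$$

*Decoupling.* Extend $B$ to a tensor $\theta$ that is antisymmetric in both groups of $j$ indices. Then $\|\theta\|=j!$ and $\iota_X^j\theta=j!\,q(X)$. Let $G_1,\dots,G_j$ be independent copies of $G$, and put $R=\iota_{G_1}\cdots\iota_{G_j}\theta$. Applying (4) successively gives
$$
\|R\|_{2j}^2\le(j!)^2\prod_{\ell=1}^j(1+j/\ell)=(j!)^2\binom{2j}j\le(j!)^24^j .
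$$

Now take $G=j^{-1/2}\sum_iG_i$. The family $(G_i-G/\sqrt j)_i$ is independent of $G$, and its law is invariant under multiplication by a common complex phase. Every nonconstant holomorphic monomial in this family therefore has mean zero. It follows that $\mathbb E[R\mid G]=j^{-j/2}j!\,q(G)$. By Jensen's inequality, $\|q(G)\|_{2j}^2\le(4j)^j$.

*Passing to Haar measure.* In the polar decomposition $G=US$, the factor $U$ is Haar and independent of $S$. The law of $S$ is invariant under unitary conjugation, so Schur's lemma gives $\mathbb E\wedge^jS=\mu I$. By the AM–GM and Jensen inequalities,
$$
\mu\ge\mathbb E(\det S)^{j/n}\ge\exp\Big(\frac j{2n}\mathbb E\log|\det G|^2\Big).
$$
The variable $|\det G|^2$ is a product of independent Gamma variables of shapes $1,\dots,n$. The logarithm of the $i$-th has mean at least $\log i-0.58$. Hence $\mathbb E\log|\det G|^2\ge n\log(n/5)$, and $\mu^2\ge(n/5)^j$. Since $\mathbb E[q(G)\mid U]=\mu\,q(U)$,
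$$
\|q(U)\|_{2j}^2\le(20j/n)^j\le e^{-4j}.\qquad∎
$$

## B Proof of Lemma 2

We use the geometric Brascamp–Lieb inequality in its Gaussian form (see Barthe, 1998). Let $\Pi_i$ be orthogonal projections in a Euclidean space with $\sum_ic_i\Pi_i=I$, where $c_i>0$. For a standard Gaussian vector $g$ and measurable $f_i\ge0$,
$$
\mathbb E\prod_if_i(\Pi_ig)^{c_i}\le\prod_i\big(\mathbb Ef_i(\Pi_ig)\big)^{c_i}.
$$

The vector $(\Gamma_i-\bar\Gamma)_i$ is standard Gaussian in the space $\{(y_1,\dots,y_s):\sum_iy_i=0\}$. In this space, let $\Pi_i$ project onto the orthogonal complement of $\{y_i=0\}$. Then $\Pi_iy$ determines $y_i$, and $\|y_i\|^2=(1-1/s)\|\Pi_iy\|^2$. So the inequality applies with $c_i=1-1/s$. For any measurable sets $R_i$,
$$
\Pr(Y_i\in R_i\text{ for all }i)\le\prod_i\Pr(Y_i\in R_i)^{1-1/s}.\tag{5}
$$

Write $P=P_{u,v}$. Let $P'$ be the law of the transcript when all $2s$ shares are drawn independently from their marginals. The inputs that produce a given transcript form a product set. Applying (5) to both teams gives $P(\pi)\le P'(\pi)^{1-1/s}$. There are at most $2^B$ transcripts, so by concavity
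$$
\sum_{\pi:P'(\pi)>0}\frac{P(\pi)^3}{P'(\pi)^2}\le\sum_{\pi:P'(\pi)>0}P'(\pi)^{1-3/s}\le2^{3B/s}.
$$

Let $Q$ be the law of the transcript when the shares are independent $\mathcal N(0,\sigma^2(1-1/s)I)$ vectors. The likelihood ratio of $\mathcal N(\mu,I)$ to $\mathcal N(0,I)$ has second moment $e^{\|\mu\|^2}$. By data processing,
$$
\sum_\pi\frac{P'(\pi)^2}{Q(\pi)}\le\exp\Big(\frac{\|u\|^2+\|v\|^2}{(s-1)\sigma^2}\Big).
$$
Cauchy–Schwarz and $s-1\ge2s/3$ complete the proof. ∎

## C Proof of Lemma 3

Fix the protocol's random string. There is a distribution $Q$ such that, for all unitary $U,V$,
$$
\sum_\pi P_{U,V}(\pi)^{3/2}Q(\pi)^{-1/2}\le e^{3j^2}.
$$
For $s\ge3$ this is Lemma 2, since $\|U\|_F^2=\|V\|_F^2=n$. For $s=1$, take $Q$ uniform on the transcripts.

Let $p=2j/(2j-1)\le3/2$. Jensen's inequality gives $\sum_\pi P_{U,V}(\pi)^pQ(\pi)^{1-p}\le e^{6(p-1)j^2}$. Taking norms over $(U,V)$ and applying Hölder's inequality,
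$$
\sum_\pi\|P_{U,V}(\pi)\|_p\le\Big(\mathbb E\sum_\pi P_{U,V}(\pi)^pQ(\pi)^{1-p}\Big)^{1/p}\le e^{3j}.
$$

The two teams are independent given $U,V$, and each transcript corresponds to a product set. Hence $P_{U,V}(\pi)=f_\pi(U)g_\pi(V)$ for some $[0,1]$-valued functions. Since $\psi=\operatorname{tr}[(\wedge^jU)^*\wedge^jV]$, Lemma 1 gives
$$
|\mathbb E[P_{U,V}(\pi)\bar\psi]|\le\|\mathbb E[f_\pi(U)\wedge^jU]\|_F\,\|\mathbb E[g_\pi(V)\wedge^jV]\|_F\le e^{-4j}\|P_{U,V}(\pi)\|_p .
$$
Sum over $\pi$ and average over the random string. ∎

## D Proof of Theorem 1

### D.1 The Bound $Md/2$

Put $H_i^0=a_iI/\sum_la_l$. These matrices sum to $I$, and $\|H_i^0\|\le a_i/2$ because $\bar L\ge2\lambda$.

Give worker $i$ the matrix $H_i^0$ and the vector $b_i=\lambda v_i/\sqrt d$, where the $v_i$ are independent and uniform in $\{\pm1\}^d$. From $\hat x$ and the other workers' inputs, one recovers $v_i$ except with probability $M^2d\epsilon^2\le2^{-14}$.

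Given the transcript and the random string, the inputs remain independent. Fano's inequality therefore shows that each $v_i$ has conditional entropy at most $d/2$ bits. So the transcript carries at least $Md/2$ bits.

### D.2 A Hard Linear System

Assume $d\ge C\log M$ and let $n=\lfloor d/4\rfloor$. We may take $n$ larger than any fixed constant. Define $K$ and $\gamma$ by
$$
\begin{aligned}
r=2:&\quad K=\begin{pmatrix}I&-Z^*\\-Z&I\end{pmatrix},&Z&=\frac{U+V}2,&\gamma&=\cosh\frac1{2n}-1,\\
r=1:&\quad K=\begin{pmatrix}0&Z^*\\-Z&0\end{pmatrix},&Z&=\frac{U-V}2,&\gamma&=\sinh\frac1{2n}.
\end{aligned}
$$
In both cases $K+K^*\succeq0$ and $n^{-r}/8\le\gamma\le n^{-r}$. Let $\mathbf e$ be the first basis vector and $u=\gamma(\gamma I+K)^{-1}\mathbf e$. Then $\|u\|\le1$.

We have $Z^*Z=(2I\pm(W+W^*))/4$, with the plus sign for $r=2$. Take a Schur complement and use the identity
$$
\frac{\sinh y}{\cosh y-\cos\theta}=\sum_{t\in\mathbb Z}e^{-y|t|}e^{it\theta}
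$$
at $y=1/n$. The first coordinate of $u$ is then the real number
$$
\mathbf e^*u=\gamma\chi\sum_{t\in\mathbb Z}e^{-|t|/n}(W^t)_{11}.
$$
Here $\chi=1/\sinh\frac1{2n}$ for $r=2$, and $\chi=1/\cosh\frac1{2n}$ for $r=1$. In both cases $\chi\ge1/2$.

The matrix $W$ is Haar. By conjugation invariance, $\mathbb E[(W^t)_{11}\bar\psi]=\frac1n\mathbb E[\operatorname{tr}(W^t)\bar\psi]$. By phase invariance, this vanishes unless $t=j$.

We use two classical facts (see Diaconis and Shahshahani, 1994). The Schur functions of $W$ indexed by partitions with at most $n$ rows are orthonormal, and
$$
\operatorname{tr}W^j=\sum_{i=0}^{j-1}(-1)^is_{(j-i,1^i)}(W).
$$
Since $\psi=s_{(1^j)}(W)$, we obtain $\|\psi\|_2=1$ and
$$
|\mathbb E[(\mathbf e^*u)\bar\psi]|=\frac{\gamma\chi e^{-j/n}}n\ge\frac\gamma{4n}\ge\frac1{32n^3}.
$$
Together with Lemma 3 and Cauchy–Schwarz, this proves the following for large $n$.

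**Claim.** *A protocol on the shares that outputs $\omega\in[-1,1]$ with $\|\omega-\mathbf e^*u\|_2\le3n^{-4}$ must use more than $sj^2$ bits.*

### D.3 Distributing the System

Take $s=\lfloor m/2\rfloor$ if $m\ge6$, and $s=1$ otherwise. Then $s\ge m/5$. Form the two teams from the first $m$ workers.

A real standard Gaussian $n\times n$ matrix has norm at most $3\sqrt n$ except with probability $e^{-n/2}$. So, except with probability $2me^{-n/2}\le e^{-n/4}$, every share satisfies
$$
\frac1s+\|Y_i\|\le\frac2s+6\sigma\sqrt n\le\frac{C_1}{\sqrt m}.\tag{6}
$$

Put $\Theta=\min\{1/\gamma,\sqrt m\,a_m/C_1\}$. If $\Theta<1$, then $k_m=O(1)$ and Section D.1 already gives the theorem. Assume $\Theta\ge1$.

Every worker starts with $H_i^0$, and a team member adds
$$
\frac\Theta2\begin{pmatrix}I/s&-Y_i^*\\-Y_i&I/s\end{pmatrix}\quad(r=2),\qquad\qquad\pm\frac\Theta2\begin{pmatrix}0&Y_i^*\\-Y_i&0\end{pmatrix}\quad(r=1).
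$$
The sign is plus for the team sharing $U$. We identify $\mathbb C^{2n}$ with $\mathbb R^{4n}$ and add nothing on the remaining coordinates. The resulting real matrices are symmetric for $r=2$. For $r=1$ they are the operators of convex–concave quadratics.

On $\mathbb C^{2n}$ the matrices sum to $H=I+\Theta K$. On the event (6) we have $\|H_i\|\le a_i$ for all $i$, so the instance is admissible. A worker whose matrix is too large behaves as if it held the zero matrix.

### D.4 Reduction to an Arbitrary Solver

Suppose a protocol solves the class with $\mathsf C$ bits. For a public vector $v\ne0$, give every worker $b_i=\lambda v/\|v\|$. This computes $H^{-1}v$ with root mean square error at most $\epsilon\|v\|$. We use it inside the proximal point method, with acceleration when $r=2$ (Güler, 1992).

Let $\tau=(\gamma\Theta)^{1/r}\in[1/(8n),1]$. Then $Hu=\tau^r\mathbf e+(1-\tau^r)u$. Put $\beta=0$ for $r=1$, and $\beta=(1-\tau)/(1+\tau)$ for $r=2$. Starting from $u_{-1}=u_0=0$, let $u_{t+1}$ be the computed approximation to $H^{-1}v_t$, where
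$$
v_t=\tau^r\mathbf e+(1-\tau^r)\big((1+\beta)u_t-\beta u_{t-1}\big).
$$

Fix shares that satisfy (6). The errors $\varepsilon_t=u_t-u$ obey
$$
\varepsilon_{t+1}=(1-\tau^r)H^{-1}\big((1+\beta)\varepsilon_t-\beta\varepsilon_{t-1}\big)+\zeta_t,\qquad\|\zeta_t\|_2\le\epsilon\|v_t\|_2 .
$$
The response of this recursion to a unit impulse has norm at most $(t+1)(1-\tau)^t$ after $t$ steps. For $r=1$ this follows from $\|H^{-1}\|\le1$. For $r=2$, diagonalize $H$. Each eigenvalue $\mu$ of $(1-\tau^2)H^{-1}$ lies in $[0,1-\tau^2]$. The polynomial $z^2-\mu(1+\beta)z+\mu\beta$ then has nonpositive discriminant, and its roots have modulus $\sqrt{\mu\beta}\le1-\tau$.

These response bounds sum to $\tau^{-2}$. The initial condition acts as two impulses of norm at most one, at times $0$ and $1$. By induction, $\|\varepsilon_t\|_2\le2\tau^{-2}$ and $\|v_t\|_2\le10\tau^{-2}$, and the solver errors contribute at most $10\epsilon\tau^{-4}\le n^{-4}$ to $\|\varepsilon_t\|_2$. Hence $\|\varepsilon_t\|_2\le2n^{-4}$ after $t=O(\tau^{-1}\log n)$ calls. If $\tau=1$, one call suffices.

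Let $\omega$ be the real part of $\mathbf e^*u_t$, clipped to $[-1,1]$. Including the event that (6) fails,
$$
\|\omega-\mathbf e^*u\|_2\le2n^{-4}+2e^{-n/8}\le3n^{-4}.
$$
The Claim gives $t\,\mathsf C>sj^2\ge c\,mn^2$. Since $n\tau\ge(\Theta/8)^{1/r}\ge c\,k_m$, we conclude that $\mathsf C\ge c\,mdk_m/\log d$. If $\sqrt m\,a_m\ge Cd^r$, then $\tau=1$ and $\mathsf C\ge c\,md^2$. ∎

## E Proof of Lemma 4

All sums over $m$ in this section run over light workers. Put $\nu_{m,t}=g_{m,t}-H_mx_t$ and $\nu_t=\sum_m\nu_{m,t}$. For the analysis, continue the recursion for $t\ge N$ with $\nu_{m,t}=0$.

Given the past, the $\nu_{m,t}$ are independent and centered. They satisfy
$$
\mathbb E\|\nu_{m,t}\|^2\le p_m^{-1}\big(\mathbb E\|H_mx_t-h_{m,t}\|^2+\Delta^2\big).\tag{7}
$$
For any sequence, write $x(z)=\sum_tx_tz^t$ for its generating function. Define
$$
\sigma_m^2=\sum_t\rho^{2t}\mathbb E\|\nu_{m,t}\|^2<\infty,\qquad\Sigma^2=\sum_m\sigma_m^2 .
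$$
By orthogonality, $\mathbb E\|\nu_m(z)\|^2=\sigma_m^2$ and $\mathbb E\|\nu(z)\|^2=\Sigma^2$ whenever $|z|=\rho$.

Steps 1 and 3 of the algorithm give the formal identity
$$
(D(z)I+H)\,x(z)=\frac v{1-z}-\nu(z),\qquad D(z)=\frac{(1-z)^\alpha}{\eta z}.\tag{8}
$$
Note that $3/4\le\alpha\le2$.

*Stability.* We show that for $0<|z|<1$,
$$
\|(D(z)I+H)^{-1}\|\le\frac2{\delta|D(z)|}.\tag{9}
$$
This is immediate if $|D(z)|\ge2a$. Otherwise $|1-z|\le(2000a)^{4/3}/T\le\delta/4$, so $|\arg z|\le\delta/2$ and
$$
|\arg D(z)|\le\alpha\pi/2+\delta/2\le r\pi/2-\delta .
$$
For a complex unit vector $y$, the number $y^*Hy$ is positive if $r=2$, and has positive real part if $r=1$. In both cases its angle with $D(z)$ is at most $\pi-\delta$. Thus $|D(z)+y^*Hy|\ge|D(z)|\sin\delta$, which proves (9).

The solution of (8) is therefore analytic in the unit disc, and the series $x(z)$ converges there. On $|z|=\rho$ we have $|1-z|\ge1/T$ and $\mathbb E\nu(z)=0$. Hence
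$$
\mathbb E\|x(z)\|^2\le\frac{4\eta^2}{\delta^2|1-z|^{2\alpha}}\,(T^2+\Sigma^2).\tag{10}
$$

*Noise from one worker.* Let $\varphi_m(z)=\beta_mz/(1-(1-\beta_m)z)$. Step 2 gives $h_m(z)=(2\varphi_m-\varphi_m^2)\,g_m(z)$, so
$$
H_mx(z)-h_m(z)=(1-\varphi_m)^2H_mx(z)-(2\varphi_m-\varphi_m^2)\,\nu_m(z).\tag{11}
$$

Write $\oint$ for the average over $z=\rho e^{i\theta}$, $|\theta|\le\pi$. We have $|\varphi_m|\le1$ and $\oint|\varphi_m|^2\le\beta_m$. Therefore $\oint|2\varphi_m-\varphi_m^2|^2\le9\beta_m$.

We also have $|1-\varphi_m|\le\min\{2,|1-z|/\beta_m\}$ and $|1-z|\ge|\theta|/\pi$. Therefore
$$
\oint\frac{|1-\varphi_m|^4}{|1-z|^{2\alpha}}\le16\int_0^\infty\max\{y,\beta_m\}^{-2\alpha}\,dy\le48\,\beta_m^{1-2\alpha}.
$$
Combining (7), (10) and (11) with Parseval's identity,
$$
p_m\sigma_m^2\le\frac{384\,a_m^2\eta^2\beta_m^{1-2\alpha}}{\delta^2}(T^2+\Sigma^2)+18\beta_m\sigma_m^2+T\Delta^2 .
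$$
Since $p_m=36\beta_m$, this gives
$$
\sigma_m^2\le\frac{C\,a_m^2}{\delta^2(\Lambda k_m)^{2\alpha}}(T^2+\Sigma^2)+T^2\Delta^2 .
$$

*Total noise.* A light worker has $k_m^{2r}\ge ma_m^2$ and $k_m^\delta\le e$. So $a_m^2k_m^{-2\alpha}\le e^2/m$. Sum over $m$ and use $\Lambda^{2\alpha}\ge\Lambda=C_2\delta^{-2}\log M$. For large $C_2$,
$$
\Sigma^2\le10^{-4}(T^2+\Sigma^2)+10^{-6}T^2,
$$
and hence $\Sigma\le0.011\,T$.

*The output.* Let $\tilde x=(1-\rho^2)\,x(\rho^2)$ and $D_0=D(\rho^2)\in(0,0.008]$. By (8),
$$
v-H\tilde x=D_0(D_0I+H)^{-1}v+(1-\rho^2)H(D_0I+H)^{-1}\nu(\rho^2).
$$
By (3), $\|(D_0I+H)^{-1}\|\le2$ and $\|H(D_0I+H)^{-1}\|\le1$. Also $\|\nu(\rho^2)\|_2\le\Sigma$. Hence $\|v-H\tilde x\|_2\le0.016+0.022<0.04$.

By (10) and Parseval's identity,
$$
\sum_t\rho^{2t}\mathbb E\|x_t\|^2=O(T^2/\delta^2).\tag{12}
$$
Truncating at time $N$ therefore gives $\|H(\tilde x-\bar x)\|_2=O(aT\rho^N/\delta)=O(1/T)$. For large $C_3$ we obtain $\|v-H\bar x\|_2\le1/20$. So $\|v-H\bar x\|\le1/4$ except with probability $1/25$.

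Finally, (12) gives $\sum_{t<N}\mathbb E\|x_t\|^2\le T^{O(1)}$. The expected number of queries is $N\sum_mp_m=O(\Lambda\Psi\log T)$. By Markov's inequality, the stated bounds on the iterates and on the queries each fail with probability at most $1/10$. ∎

## F Proof of Theorem 2 and Corollary 1

*Lower bound.* If $d\ge C\log M$, Theorem 1 gives $k_m\le\mathsf C\log d/(c\,md)$. Summing over $m$ proves the claim. If $d<C\log M$, then $\Psi\le CM\log M$, and the bound $\mathsf C\ge Md/2$ suffices.

*Upper bound.* Round the heavy workers' matrices and all the $b_m$ so that $H$ and $b$ each change by at most $\epsilon/16$ in norm. Preserve symmetry when $r=2$. Then (3) holds, and the solution moves by at most $\epsilon/4$. There are at most $\Psi/d$ heavy workers, and $M\le2\Psi$, so this costs $\widetilde O(d\Psi)$ bits.

By contacting every light worker, worker 1 can compute the residual $b-Hx$ at a point of norm $T^{O(1)}$ to within $\epsilon/100$. This costs $\widetilde O(Md)$ bits. Starting from $x=0$, worker 1 repeats the following stage, where $v$ is the computed residual at $x$.

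1. If $\|v\|\le\epsilon/10$, stop.
2. Run Algorithm 1 on $v/\|v\|$. Abandon the stage if the number of queries or an iterate exceeds its bound in Lemma 4.
3. Accept $x+\|v\|\bar x$ as the new point if its computed residual has norm at most $\|v\|/2$.

With probability at least $3/4$, the candidate's computed residual has norm at most $\|v\|/4+\epsilon/50\le\|v\|/2$, and it is accepted. Allow $O(\log(1/\epsilon))$ stages. By a Chernoff bound, the process has stopped by then except with probability $\epsilon^2/1000$.

By (3), the distance to the solution of the rounded system is at most $0.22\epsilon$ on stopping, and at most $4$ always. Worker 1 sends $x$ with rounding error at most $\epsilon/4$. The root mean square error is at most
$$
\big(0.25+0.22+4/\sqrt{1000}+0.25\big)\epsilon<\epsilon .
$$
Each stage costs $\widetilde O(d\Psi)$ bits in the worst case. This proves Theorem 2.

*Corollary 1.* For part (a), put $a_m=\kappa/M$ in (2). The sequence $k_m$ is then nondecreasing and has order $k_M$ for $m\ge M/2$, so $\Psi=\Theta(Mk_M)$. The last assertion of (a) is Theorem 1 with $m=M$.

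For part (b), let $y_m=a_m^{1/r}$ and $q=2r/(2r+1)$. Then
$$
\Psi=M-1+\sum_{m\ge2}m^{1/q-1}y_m .
$$
Put $Y=\max_{m\ge2}m^{1/q}y_m$. Since $y_m$ is nonincreasing, both the sum above and $(\sum_{m\ge2}y_m^q)^{1/q}$ lie between $cY$ and $CY\log^{3/2}M$. The second quantity equals $M^{3/4}\sqrt{\bar L_{2/5}/\lambda}$ for $r=2$, and $\sqrt M\,\bar L_{2/3}/\lambda$ for $r=1$. ∎
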